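# Sharp Parameter Ranges for the Relaxed-Inertial Proximal Point Algorithm in Strongly Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed-inertial proximal point algorithm for a lower semicontinuous function that is strongly quasiconvex with modulus $\gamma$ on a closed convex set, without a summability hypothesis on the iterates. Take constant inertia $\alpha\in[0,1]$, relaxation $\rho$ and step size $c$. If $c\gamma\ge 3/2$, the algorithm converges on the whole class if and only if $\rho<2(1+\alpha)/(1+2\alpha)$, and the convergence is then linear. For smaller steps we give explicit sufficient conditions; when $\rho=1$, it suffices that $\alpha<(1+c\gamma)/2$. In dimension one and for $\rho\ge1$, we determine the range that is valid for all moduli and step sizes, except for its boundary. When $\rho=1$, the critical inertia in dimension one is $1/\sqrt2$.

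**Keywords:** Proximal point algorithms, Inertial methods, Relaxed methods, Strong quasiconvexity, Linear convergence.

## 1 Introduction

Strongly quasiconvex functions go back to Polyak [13]. Although they need not be convex, the proximal point algorithm minimizes them, as Lara showed in [9]. Grad, Lara and Marcavillaca [7] added inertial parameters $\alpha_k$ and relaxation parameters $\rho_k$, following the convex schemes of [1, 2]. Their main result [7, Theorem 3.1] gives convergence for a continuous function on a linear subspace, provided that $\sup_k\alpha_k<1$ and

$$\sum_{k\ge0}\alpha_k\|x^k-x^{k-1}\|^2<+\infty. \tag{1.1}$$

This is a hypothesis on the output of the algorithm. For constant parameters it is verified in [7, Section 4] when

$$\rho<\frac{2(1-\alpha)^2}{2\alpha^2-\alpha+1}. \tag{1.2}$$

For $\rho=1$ this means $\alpha<1/3$, whatever the modulus and the step size.

Després and Pischke [3] obtained rates for the equilibrium version of the method, in terms of a rate for the series (1.1). Maulén, Fierro and Peypouquet [12] proved linear convergence of inertial iterations of quasi-contractions, with inertial and relaxation parameters below one. Khanh and Lara [8] proved linear convergence of the non-inertial proximal point algorithm for the larger class of strongly star quasiconvex functions. Under strong convexity, every constant momentum in $]0,1[$ is admissible in Nesterov's method [11].

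We ask for which parameters (1.1) can be dropped. Set

$$\rho_*(\alpha):=\frac{2(1+\alpha)}{1+2\alpha},\qquad \rho_1(\alpha):=1+\frac{1-2\alpha^2}{1+2\alpha-2\alpha^3},\qquad \Gamma(\alpha):=\frac{8\alpha^2(1+2\alpha)}{(1+3\alpha)^2}.$$

For lower semicontinuous strongly quasiconvex functions on closed convex sets, and for constant parameters with $\alpha\in[0,1]$, we prove the following.

1. If $c\gamma\ge\Gamma(\alpha)$, in particular if $c\gamma\ge3/2$, then the exact convergence range in every dimension is $\rho<\rho_*(\alpha)$ (Corollary 4.1). For general starting pairs, $\Gamma(\alpha)$ is optimal up to a factor of at most two (Proposition 5.2).
2. For any step size and $\rho\le1$, linear convergence holds when $\rho-2(1-\alpha)<c\gamma(1-\alpha+\alpha\rho)$ (Theorem 4.1). Thus $c\gamma>1$ allows every inertia up to and including $1$.
3. In dimension one, $1\le\rho<\rho_1(\alpha)$ gives linear convergence for all moduli and step sizes (Theorem 4.2). If $0<\alpha<1$, $\rho\ge1$ and $\rho>\rho_1(\alpha)$, some locally Lipschitz strongly quasiconvex function produces a cycle (Proposition 5.3).

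The convergence statements also cover convergent parameter sequences and strongly star quasiconvex functions. The table compares the upper bounds on $\rho$.

| $\alpha$ | $1/3$ | $1/2$ | $2/3$ | $1$ |
|---|---|---|---|---|
| bound (1.2) | $1$ | $1/2$ | $2/11$ | $0$ |
| dimension one, any $c\gamma$, $\rho\ge1$ | $64/43$ | $9/7$ | $50/47$ | – |
| any dimension, $c\gamma\ge\Gamma(\alpha)$ | $8/5$ | $3/2$ | $10/7$ | $4/3$ |

Results 1 and 2 use the frequency-domain method behind the circle and Jury–Lee criteria, whose application to optimization is developed in [5, 10]. That $\rho_*$ is an obstruction for linear iterations is known [12, Example 10]; we show that it is the only one when $c\gamma\ge\Gamma(\alpha)$. Result 3 rests on an order argument. Building a function around a prescribed cycle is familiar from the heavy-ball method [4, 6].

Section 2 collects the tools. Section 3 presents the algorithm and two general convergence theorems. Section 4 derives the explicit conditions, and Section 5 examines their sharpness.

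## 2 Preliminaries and Basic Definitions

We write $t_+:=\max\{t,0\}$. A function $h:K\to\mathbb R$ on a convex set $K\subseteq\mathbb R^n$ is *strongly quasiconvex with modulus* $\gamma>0$ if

$$h(ty+(1-t)x)\le\max\{h(x),h(y)\}-t(1-t)\frac\gamma2\|x-y\|^2,\quad\forall\,x,y\in K,\ \forall\,t\in[0,1].$$

For $c>0$ and $y\in\mathbb R^n$, let $\operatorname{Prox}_{ch}(K,y):=\arg\min_{z\in K}\{ch(z)+\frac12\|z-y\|^2\}$. This set may contain several points.

Our convergence results only need the following assumption, which is strong star quasiconvexity in the sense of [8].

**(A)** $K\subseteq\mathbb R^n$ is closed, $h:K\to\mathbb R$ is lower semicontinuous, $\bar x\in\arg\min_Kh$ and $\gamma>0$. For all $x\in K$ and $t\in[0,1]$, one has $t\bar x+(1-t)x\in K$ and
$$h(t\bar x+(1-t)x)\le h(x)-t(1-t)\frac\gamma2\|x-\bar x\|^2 .$$

**Lemma 2.1** (cf. [9, Corollary 3]). *A lower semicontinuous strongly quasiconvex function on a nonempty closed convex subset of $\mathbb R^n$ has exactly one minimizer. Consequently, it satisfies (A) with the same modulus.*

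In all proofs we translate so that $\bar x=0$ and $h(\bar x)=0$. The next estimates are known (see [8, 9]); we include the short proof.

**Lemma 2.2.** *Assume (A), with $\bar x=0$ and $h(0)=0$. Then $h\ge\frac\gamma4\|\cdot\|^2$ on $K$. For every $y\in\mathbb R^n$ and $c>0$, the set $\operatorname{Prox}_{ch}(K,y)$ is nonempty, and each of its elements $z$ satisfies*

$$\langle y-z,z\rangle\ge\frac{c\gamma}2\|z\|^2,\qquad ch(z)\le\frac12\|y\|^2. \tag{2.1}$$

*In particular, $\|z\|\le\|y\|$.*

*Proof.* For $t\in\,]0,1[$, assumption (A) gives $h(t^jx)-h(t^{j+1}x)\ge t(1-t)\frac\gamma2t^{2j}\|x\|^2$. Sum over $j\ge0$ and let $t\uparrow1$ to obtain the growth bound.

The proximal objective is lower semicontinuous and coercive, so it has a minimizer $z$. Comparing $z$ with $(1-t)z$ gives
$$0\le-t(1-t)\frac{c\gamma}2\|z\|^2+t\langle y-z,z\rangle+\frac{t^2}2\|z\|^2 .$$
Divide by $t$ and let $t\downarrow0$ to obtain the first inequality in (2.1). The second follows by comparing $z$ with $0$. □

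**Lemma 2.3.** *Let $\alpha\in[0,1]$ and $-1/(1+2\alpha)<\kappa<1$. Then both roots of $\chi_\kappa(t):=t^2-\kappa(1+\alpha)t+\kappa\alpha$ lie in the open unit disc.*

*Proof.* We have $|\chi_\kappa(0)|<1$, $\chi_\kappa(1)=1-\kappa>0$ and $\chi_\kappa(-1)=1+\kappa(1+2\alpha)>0$. These are the Schur–Cohn conditions for a monic quadratic. □

By a *form* we mean an expression $Q(u_0,\dots,u_d)=\sum_{i,j}m_{ij}\langle u_i,u_j\rangle$ with a real symmetric matrix $(m_{ij})$. It can be evaluated in any Euclidean space, in particular in $\mathbb C=\mathbb R^2$. Its *symbol* is $\widehat Q(\zeta):=Q(1,\zeta,\dots,\zeta^d)$ for $|\zeta|=1$. We need an elementary case of the Kalman–Yakubovich–Popov lemma.

**Lemma 2.4.** *If a form $Q$ in four variables has a strictly negative symbol, then there are $\varepsilon>0$ and a form $V$ in three variables such that*

$$Q(u_0,u_1,u_2,u_3)+V(u_0,u_1,u_2)-V(u_1,u_2,u_3)\le-\varepsilon\sum_{i=0}^3\|u_i\|^2. \tag{2.2}$$

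*Proof.* Choose $\varepsilon>0$ with $\widehat Q+4\varepsilon\le0$. By the Fejér–Riesz theorem [14, Section 1.2], this cosine polynomial equals $-|\sum_{i=0}^3p_i\zeta^i|^2$ for some real $p_i$. Hence the form
$$N:=Q+\varepsilon\sum_i\|u_i\|^2+\Big\|\sum_ip_iu_i\Big\|^2$$
has symbol zero, so every diagonal of its matrix $(n_{ij})$ sums to zero. Let $V$ have the entries $-\sum_{l=0}^{\min\{i,j\}}n_{i-l,j-l}$ for $0\le i,j\le2$. Then $N+V(u_0,u_1,u_2)-V(u_1,u_2,u_3)=0$, which implies (2.2). □

## 3 Convergence of the Relaxed-Inertial Algorithm

We minimize $h$ over $K$ by the method of [7], started from an arbitrary pair of points.

**Algorithm 1 (RIPPA).**

**Step 0.** Take $x^{-1},x^0\in\mathbb R^n$ and set $k=0$.

**Step 1.** Choose $\alpha_k\ge0$ and $c_k>0$, and compute
$$y^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad z^k\in\operatorname{Prox}_{c_kh}(K,y^k).$$

**Step 2.** Choose $\rho_k\in\,]0,2[$ and set $x^{k+1}=(1-\rho_k)y^k+\rho_kz^k$. Increase $k$ by one and return to Step 1.

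**Remark 3.1.** Only $z^k$ has to belong to $K$, so $K$ need not be a subspace. If $z^k=y^k$, then $z^k=\bar x$ by (2.1), and one may stop. We omit this test; it is never met in the examples of Section 5.

We say that the algorithm *converges linearly* if, for every starting pair and every choice of proximal points, there are $C>0$ and $\sigma\in\,]0,1[$ with
$$\|x^k-\bar x\|+\|y^k-\bar x\|+\|z^k-\bar x\|+h(z^k)-h(\bar x)\le C\sigma^k,\quad\forall\,k\ge0 .$$
For bounded $\{\alpha_k\}_k$, this implies (1.1). If moreover $\inf_kc_k>0$, Lemma 2.2 shows that it is enough to prove the bound for $\|x^k-\bar x\|$.

We first replace (1.1) by a necessary and sufficient condition.

**Theorem 3.1.** *Assume (A). Let $\{\alpha_k\}_k$ be bounded, $0<\rho'\le\rho_k\le\rho''<2$ and $c_k\ge c>0$. Then $x^k\to\bar x$ if and only if $\alpha_k\|x^k-x^{k-1}\|\to0$. In that case $y^k\to\bar x$, $z^k\to\bar x$ and $h(z^k)\to\min_Kh$.*

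*Proof.* Necessity is clear. Put $g^k:=y^k-z^k$ and $m:=\rho'\min\{c\gamma,2-\rho''\}\in\,]0,1]$. By (2.1),
$$\begin{aligned}\|x^{k+1}\|^2&=\|y^k\|^2-2\rho_k\langle g^k,z^k\rangle-\rho_k(2-\rho_k)\|g^k\|^2\\&\le\|y^k\|^2-m(\|z^k\|^2+\|g^k\|^2)\le(1-m/2)\|y^k\|^2 .\end{aligned}$$
Thus $\|x^{k+1}\|\le\sqrt{1-m/2}\,(\|x^k\|+\alpha_k\|x^k-x^{k-1}\|)$, which proves sufficiency. The remaining assertions follow from Lemma 2.2. □

Since (1.1) implies $\alpha_k\|x^k-x^{k-1}\|\to0$, this contains [7, Theorem 3.1(b)].

The next theorem makes no assumption on the iterates. Given $\alpha$ and $\rho$, set
$$\theta:=\rho-1,\qquad e_0:=\rho-2(1-\alpha),\qquad e_1:=2\alpha\big(1-(1+\alpha)\theta\big),$$
and define
$$\begin{aligned}G(s)&:=\big(3\alpha-1+\theta(2\alpha^2-\alpha+1)\big)s-2\alpha(1-\theta)s^2,\\ Z(s)&:=\rho^2+2\theta\big(3\alpha-1+\theta\alpha(1+\alpha)\big)s-4\theta\alpha s^2,\\ E(s)&:=s(e_0-e_1s).\end{aligned}$$

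**Theorem 3.2.** *Assume (A). Let $\alpha_k\to\alpha\in[0,1]$, $\rho_k\to\rho\in\,]0,\rho_*(\alpha)[$ and $c_k\ge c>0$, and put $a:=c\gamma/2$. Suppose that for some $\eta\ge0$,*

$$G(s)-aZ(s)+\eta E(s)<0,\quad\forall\,s\in[0,2]. \tag{3.1}$$

*If $\eta>0$, suppose also that*

$$\limsup_{k\to\infty}\frac{c_{k+1}}{c_k}\le1. \tag{3.2}$$

*Then Algorithm 1 converges linearly.*

*Proof.* *Step 1: a form with negative symbol.* For vectors $u_0,\dots,u_3$, put
$$y=(1+\alpha)u_1-\alpha u_2,\quad z=\frac{u_0+\theta y}\rho,\quad z'=\frac{u_1+\theta((1+\alpha)u_2-\alpha u_3)}\rho,$$
and consider the forms
$$S:=\langle y-z,z\rangle-a\|z\|^2,\qquad R:=\tfrac12\|y-z'\|^2+\tfrac a2\|z'\|^2-\tfrac12\|y-z\|^2-\tfrac a2\|z\|^2 .$$
Substitute $u_i=\zeta^i$, and write $s=1-\operatorname{Re}\zeta\in[0,2]$ and $M=(1+\alpha)\zeta-\alpha\zeta^2$. Then $y=M$, $\rho z=1+\theta M$, $\rho(y-z)=M-1$ and $z'=\zeta z$. Moreover,
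$$|M|^2=1+2\alpha(1+\alpha)s,\qquad\operatorname{Re}M=1+(3\alpha-1)s-2\alpha s^2,$$
$$\operatorname{Re}\big(\overline M(1-\zeta)\big)=s(2\alpha-1-2\alpha s).$$
It follows that
$$G=\operatorname{Re}\big((\overline M-1)(1+\theta M)\big),\quad Z=|1+\theta M|^2,\quad E=\operatorname{Re}\big(\overline M(1+\theta M)(1-\zeta)\big). \tag{3.3}$$
Hence $Q:=\rho^2S+\eta\rho R$ has the symbol $G-aZ+\eta E<0$. Let $V$ and $\varepsilon$ be given by Lemma 2.4.

*Step 2: $V$ is positive definite.* Given $u_1,u_2,u_3$, choose $u_0=\kappa y$ with $\kappa=1-\rho a/(1+a)$. Then $z=y/(1+a)$, so $S=0$. Also $R\ge0$, because this $z$ minimizes $\frac12\|y-\cdot\|^2+\frac a2\|\cdot\|^2$. By (2.2),
$$V(u_1,u_2,u_3)\ge V(u_0,u_1,u_2)+\varepsilon\sum_{i=1}^3\|u_i\|^2 .$$
Repeat this choice indefinitely. Since $-1/(1+2\alpha)<1-\rho<\kappa<1$, the resulting sequence tends to zero by Lemma 2.3. Therefore $V(u_1,u_2,u_3)\ge\varepsilon\sum_{i=1}^3\|u_i\|^2$.

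*Step 3: a Lyapunov function.* For $k\ge1$, let $W_k:=\sum_{i=-2}^1\|x^{k+i}\|^2$. Let $S_k$ and $R_k$ be the expressions $S$ and $R$ evaluated at $(y,z,z')=(y^k,z^k,z^{k-1})$. These three vectors are linear combinations of $x^{k+1},\dots,x^{k-2}$ whose coefficients converge to those of Step 1. Thus
$$Q(x^{k+1},x^k,x^{k-1},x^{k-2})=\rho^2S_k+\eta\rho R_k+o(1)W_k .$$
By Lemma 2.2, $S_k\ge0$ and
$$0\le d_k:=c_kh(z^k)-\tfrac a2\|z^k\|^2\le\tfrac12\|y^k\|^2 .$$
Comparing $z^k$ with $z^{k-1}$ in the $k$-th proximal problem and using (2.1), we get
$$d_k-d_{k-1}\le R_k+(c_k-c_{k-1})h(z^{k-1})\le R_k+\frac12\Big(\frac{c_k}{c_{k-1}}-1\Big)_+\|y^{k-1}\|^2 .$$

Define $L_k:=V(x^k,x^{k-1},x^{k-2})+\eta\rho\,d_{k-1}$. Combining these relations with (2.2), and with (3.2) if $\eta>0$, gives $L_{k+1}-L_k\le-(\varepsilon-o(1))W_k$. By Step 2 and the bounds on $d_{k-1}$, there is a constant $C$ with $\varepsilon\|x^k\|^2\le L_k\le CW_k$. Hence $L_{k+1}\le(1-\varepsilon/(2C))L_k$ for large $k$, and the assertion follows. □

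## 4 Sufficient Conditions

We now solve (3.1) explicitly.

**Theorem 4.1.** *Assume (A). Let $\alpha_k\to\alpha\in[0,1]$, $\rho_k\to\rho\in\,]0,\rho_*(\alpha)[$ and $c_k\ge c>0$, and let (3.2) hold. Then Algorithm 1 converges linearly in each of the following cases.*

*(a) The inequalities*
$$\rho-2(1-\alpha)<c\gamma(1-\alpha+\alpha\rho) \tag{4.1}$$
*and*
$$\rho-2(1-\alpha)\le\alpha\rho\big(2+\alpha-(1+\alpha)\rho\big) \tag{4.2}$$
*hold. Inequality (4.2) is automatic when $\rho\le1$.*

*(b) $c\gamma\ge\Gamma(\alpha)$. If in addition $\rho\ge1$, then (3.2) is not needed.*

*Proof.* We verify (3.1). Note that $-1<\theta<1/(1+2\alpha)$. By (3.3) and Lemma 2.3, $Z=|\chi_{-\theta}(\bar\zeta)|^2>0$ on $[0,2]$. Also, $e_1>0$ if $\alpha>0$, while $e_1=0>e_0$ if $\alpha=0$.

(a): If $\rho\le1$, the right-hand side of (4.2) is at least $\alpha\rho$, and $\alpha\rho-e_0=(2-\rho)(1-\alpha)\ge0$. So (4.2) holds in this case.

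If $e_0\le0$, then $E<0$ on $]0,2]$, while $G(0)-aZ(0)<0$. Every sufficiently large $\eta$ then satisfies (3.1).

Let $e_0>0$, and put
$$a_*:=\frac{e_0}{2(1+\alpha\theta)},\qquad\omega:=\frac\rho{1+\alpha\theta}>0 .$$
Comparing coefficients gives the identity
$$G(s)-a_*Z(s)=\omega(e_0-e_1s)(s-\rho/2).$$
Inequality (4.2) reads $e_0\le\rho e_1/2$, so $\eta:=\omega\big(\frac{\rho e_1}{2e_0}-1\big)\ge0$. With this choice,
$$G-a_*Z+\eta E=-\frac{\omega\rho}{2e_0}(e_0-e_1s)^2\le0 .$$
Inequality (4.1) reads $a>a_*$. Since $Z>0$, we obtain (3.1).

(b): Put $a_0:=\Gamma(\alpha)/2\le a$. We have
$$\tfrac34\alpha^2\le a_0\le\tfrac34 . \tag{4.3}$$
The lower bound follows from $16(1+2\alpha)-3(1+3\alpha)^2=(1-\alpha)(13+27\alpha)\ge0$. The upper bound follows from $2\alpha/(1+3\alpha)\le1/2$.

Suppose first that $\rho\le1$. Then
$$e_0-(2\alpha-1)(1+\alpha\theta)=\theta(1-\alpha)(1+2\alpha)\le0,\qquad 2\alpha-1<\tfrac32\alpha^2\le c\gamma .$$
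So (4.1) holds and part (a) applies.

Suppose now that $\rho\ge1$. We show that (3.1) holds with $\eta=0$. If $\alpha=0$, this is clear, since $G(s)=-(1-\theta)s\le0$. For $\alpha>0$, set
$$D:=1-\theta(1+2\alpha)\in\,]0,1],\qquad r:=\frac{1+2\alpha+2\alpha^2}{1+2\alpha}\le1+\alpha .$$
Using $a_0(1+8\alpha+r)=8\alpha^2$, one finds
$$a_0Z(2u)-G(2u)=P_0(1-u)^2+2P_1u(1-u)+P_2u^2,$$
where
$$P_0=a_0\rho^2,\qquad P_1=-D(3\alpha-1-a_0+a_0r\theta),\qquad P_2=a_0D^2+2(1+\alpha)D .$$
With $b:=\sqrt{2a_0(1+\alpha)}$, we have $\sqrt{P_0P_2}\ge(1+\theta)Db$.

By (4.3), $a_0r\le a_0(1+\alpha)<b$. Moreover, $3\alpha-1-a_0<b$. This is trivial for $\alpha\le1/3$, and for $1/3<\alpha\le1$ it follows from
$$3\alpha-1-a_0\le3\alpha-1-\tfrac34\alpha^2\le\tfrac54\alpha<\sqrt2\,\alpha\le b .$$
Hence $P_1>-\sqrt{P_0P_2}$, so the polynomial is positive for $u\in[0,1]$. Therefore $G<a_0Z\le aZ$ on $[0,2]$. □

Together with Proposition 5.1 below, this gives the exact range.

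**Corollary 4.1.** *Let $n\ge1$, and let $\alpha\in[0,1]$, $\rho\in\,]0,2[$ and $c>0$ be constant parameters with $c\gamma\ge\Gamma(\alpha)$, for instance $c\gamma\ge3/2$. The following are equivalent.*

*(i) $\rho<\rho_*(\alpha)$.*

*(ii) Algorithm 1 converges linearly whenever (A) holds with modulus $\gamma$.*

*(iii) For every lower semicontinuous function that is strongly quasiconvex with modulus $\gamma$ on a nonempty closed convex subset of $\mathbb R^n$, every sequence $\{x^k\}_k$ generated by Algorithm 1 converges to the minimizer.*

**Remark 4.1.** For $\rho_k=1$ and $c_k=c$, condition (4.1) becomes $\alpha<(1+c\gamma)/2$. In particular, Nesterov's choice $\alpha_k=k/(k+3)$ gives linear convergence as soon as $c\gamma>1$.

We turn to dimension one, where no lower bound on $c\gamma$ will be required. The following lemma is the core of the argument.

**Lemma 4.1.** *Let $\alpha,q\in\,]0,1[$ and $1\le\rho<\rho_1(\alpha)$. Let real sequences satisfy*
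$$v_k=x_k-x_{k-1},\quad y_k=x_k+\alpha v_k,\quad g_k=y_k-z_k,\quad x_{k+1}=y_k-\rho g_k .$$
*Suppose that $z_k$ lies between $0$ and $qy_k$, and that $(y_k-y_j)(z_k-z_j)\ge0$, for all $j,k\ge0$. Then $x_k\to0$.*

*Proof.* The hypothesis means $0\le\theta(1+2\alpha-2\alpha^3)<1-2\alpha^2$. Put
$$\Delta:=1+\alpha-\alpha^2,\qquad\lambda:=\frac{\alpha(1+\alpha)}\Delta,\qquad\beta:=\frac\alpha{1+\alpha},\qquad A:=\begin{pmatrix}(1+\alpha)\theta&\alpha\\(1+\lambda)\theta&\lambda\end{pmatrix}.$$
Then $\lambda-\alpha=\alpha\beta\lambda$. The matrix $A$ is nonnegative, $1-\lambda=(1-2\alpha^2)/\Delta>0$, and
$$\det(I-A)=\frac{1-2\alpha^2-\theta(1+2\alpha-2\alpha^3)}\Delta>0 .$$
Hence its spectral radius is less than one. We also have
$$\alpha^2(1+\lambda)\big(\lambda+(1+\alpha)\theta\big)\le\lambda . \tag{4.4}$$
Indeed, (4.4) is equivalent to $\alpha(1+2\alpha)\theta\le(1+\alpha)(1-2\alpha^2)/\Delta$. This holds because $\alpha(1+2\alpha)\le1+2\alpha-2\alpha^3$ and $\Delta\le1+\alpha$.

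Split the indices into maximal blocks of consecutive integers on which either $y_k\ge0$ or $y_k<0$. Consider a block other than the first. After shifting indices and possibly changing all signs, it starts at $1$, $y_0\le0$, and $y_k,z_k,g_k\ge0$ throughout the block. Put $Y:=-g_0\ge0$ and $X:=(z_0-x_0)_+$. We claim that, componentwise and for every $k$ in the block,

$$\begin{pmatrix}g_k\\(x_k-z_k)_+\end{pmatrix}\le A\begin{pmatrix}Y\\X\end{pmatrix}. \tag{4.5}$$

Since $x_1=z_0+\theta Y$, we have $x_1\le\theta Y$ and $v_1\le\theta Y+X$. It therefore suffices to prove
$$g_k\le\theta Y+\alpha(v_1)_+,\qquad x_k-z_k\le\theta Y+\lambda(v_1)_+ . \tag{4.6}$$
Within the block, $v_{k+1}=\alpha v_k-\rho g_k\le\alpha v_k$. If $v_1\le0$, then $y_k\le x_k\le x_1\le\theta Y$, and (4.6) follows.

Assume $v_1>0$. The indices $j$ of the block with $v_j>0$ form an initial segment $J$. In Steps 1–3, $k$ belongs to the block.

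*Step 1.* If $j\in J$, $j\le k$ and $y_k>y_j$, then there is $i\ge j$ with
$$i+1\in J,\qquad i+1\le k,\qquad y_i<y_k\le y_{i+1}. \tag{4.7}$$
To see this, let $m$ be the largest element of $J$ not exceeding $k$. Either $m=k$, or $y_k\le x_k\le x_m<y_m$. So $y_k\le y_m$, and we take as $i+1$ the first index after $j$ with $y_{i+1}\ge y_k$.

*Step 2.* We prove by induction on $k$ that
$$j\in J,\ \ j\le k,\ \ y_k\le y_j\quad\Longrightarrow\quad x_k\le x_j+\lambda v_j=y_j+\alpha\beta\lambda v_j . \tag{4.8}$$
If $k\in J$, then $x_k<y_k\le y_j$, and we are done. Otherwise $k-1\ge j$. As $x_k=(1-\beta)y_k+\beta x_{k-1}$, it is enough to show
$$x_{k-1}\le y_j+\alpha\lambda v_j . \tag{4.9}$$
If $y_{k-1}\le y_j$, this follows from the induction hypothesis.

If $y_{k-1}>y_j$, choose $i$ as in (4.7) with $k-1$ in place of $k$. Set $u:=v_{i+1}>0$ and $d:=x_{i+1}-y_j$. The induction hypothesis gives
$$x_{k-1}\le x_{i+1}+\lambda u=y_j+d+\lambda u,$$
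so it remains to prove $d+\lambda u\le\alpha\lambda v_j$. For $i=j$ this is immediate, since $d=-\rho g_j\le0$ and $u\le\alpha v_j$.

Let $i>j$. Monotonicity gives $z_{k-1}\ge z_i$, and $y_{i+1}-y_i=\alpha u-\rho g_i\le\alpha u$. Hence
$$x_k=\rho z_{k-1}-\theta y_{k-1}\ge\rho z_i-\theta y_{i+1}=x_{i+1}-\theta(y_{i+1}-y_i)\ge x_{i+1}-\theta\alpha u .$$
It follows that
$$y_j\ge y_k=(1+\alpha)x_k-\alpha x_{k-1}\ge x_{i+1}-\alpha\big(\lambda+(1+\alpha)\theta\big)u .$$
By (4.4), this yields $(1+\lambda)d\le\lambda u/\alpha$. On the other hand,
$$d+\alpha v_j=x_{i+1}-x_j\ge v_i+v_{i+1}\ge u/\alpha+u .$$
Therefore $\alpha\lambda v_j\ge\lambda u+\lambda u/\alpha-\lambda d\ge\lambda u+d$. This proves (4.9) and (4.8).

*Step 3.* If $y_k\le y_1$, then $g_k\le y_1=x_1+\alpha v_1$. Also $x_k-z_k\le x_1+\lambda v_1$ by (4.8). Since $x_1\le\theta Y$, we get (4.6).

If $y_k>y_1$, choose $i$ as in (4.7) with $j=1$. Then $z_k\ge z_i=x_{i+1}+\theta g_i\ge x_{i+1}$. Thus $g_k\le\alpha v_{i+1}$ and, by (4.8), $x_k-z_k\le\lambda v_{i+1}$. Since $v_{i+1}\le v_1$, we again get (4.6). This proves (4.5).

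*Step 4.* At the last index of a block, the left-hand side of (4.5) is the pair $(Y,X)$ of the next block. If there are infinitely many blocks, then $g_k\to0$, because $A^l\to0$.

If there are finitely many blocks, we may assume $y_k\ge0$ for large $k$. Then $v_{k+1}\le\alpha v_k$ and $x_k\ge\beta x_{k-1}$ for large $k$. So $\sum_k(v_k)_+<+\infty$ and $\{x_k\}_k$ is bounded below. Consequently $\{x_k\}_k$ converges, and $\rho g_k=\alpha v_k-v_{k+1}\to0$.

In both cases $|y_k|\le|g_k|/(1-q)\to0$, and hence $x_k\to0$. □

**Theorem 4.2.** *Assume (A) with $n=1$. Let $\alpha_k\to\alpha\in[0,1[$, $\rho_k\to\rho$ and $c_k\to c\in\,]0,+\infty[$. If $1\le\rho<\rho_1(\alpha)$, then Algorithm 1 converges linearly. In particular, this holds for $\rho=1$ and $\alpha<1/\sqrt2$.*

*Proof.* The case $\alpha=0$ follows from Theorem 4.1(b), so let $\alpha>0$. Put $r_k:=|x^k|+|x^{k-1}|$. By Lemma 2.2, $r_{k+1}\le Cr_k$ for a constant $C$. It therefore suffices to find $l$ such that, for every $k\ge l$, some $j\in\{1,\dots,l\}$ satisfies $r_{k+j}\le r_k/2$.

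Suppose that no such $l$ exists. Then there are $k_l\ge l$ with $r_{k_l+j}>r_{k_l}/2$ for $1\le j\le l$; in particular, $r_{k_l}>0$. Along a subsequence of $l$, the triples $(x^{k_l+j},y^{k_l+j},z^{k_l+j})/r_{k_l}$ converge for each fixed $j\ge-1$, say to $(x_j,y_j,z_j)$.

The limit obeys the recursion of Lemma 4.1. By (2.1), $z_j$ lies between $0$ and $y_j/(1+c\gamma/2)$. Comparing $z^i$ and $z^j$ in their two proximal problems and adding the inequalities gives
$$(y^i-y^j)(z^i-z^j)\ge(c_i-c_j)\big(h(z^i)-h(z^j)\big).$$
Since $0\le h(z^i)\le|y^i|^2/(2c_i)$ and $c_k\to c$, the right-hand side vanishes in the rescaled limit. So Lemma 4.1 applies and $x_j\to0$. This contradicts $|x_j|+|x_{j-1}|\ge1/2$ for all $j\ge1$. □

**Corollary 4.2.** *Assume (A) with $K=\mathbb R^n$, and suppose that $h(x)$ depends only on $\|x-\bar x\|$. Under the parameter assumptions of Theorem 4.2, every run with $x^{-1}=x^0$ converges at a linear rate.*

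*Proof.* Every proximal point of $y$ lies on the ray from $\bar x$ through $y$, and equals $\bar x$ if $y=\bar x$. Hence the run stays on a line through $\bar x$, and it is a run for the restriction of $h$ to that line. □

The test function in [7, Example 5.1] is radial in this sense.

## 5 Sharpness of the Conditions

Throughout this section, the parameters $\alpha$, $\rho$ and $c$ are constant. We begin with the necessity of $\rho<\rho_*(\alpha)$ (cf. [12, Example 10]).

**Proposition 5.1.** *Let $\alpha\in[0,1]$, $\rho_*(\alpha)\le\rho<2$ and $c,\gamma>0$. There are a function on $\mathbb R^n$ that is strongly convex with modulus $\gamma$ and a point $x^{-1}=x^0$ for which $\{x^k\}_k$ does not converge to the minimizer.*

*Proof.* If $\rho>\rho_*(\alpha)$, take $h=\frac L2\|\cdot\|^2$ with $L\ge\gamma$ large. Then $x^{k+1}=\kappa y^k$ with $\kappa=1-\rho cL/(1+cL)<-1/(1+2\alpha)$.

If $\rho=\rho_*(\alpha)$, take $h=\frac\gamma2\|\cdot\|^2+\|\cdot\|$. As long as $\|y^k\|\le c$, we have $z^k=0$ and $x^{k+1}=\kappa y^k$ with $\kappa=-1/(1+2\alpha)$. The roots of $\chi_\kappa$ are then $-1$ and $\alpha/(1+2\alpha)$, so this remains true for all $k$ if $x^0$ is small.

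In both cases $\chi_\kappa$ has a root $t_1\le-1$, and its other root satisfies $t_2\ne1$. Thus $x^k-t_2x^{k-1}=t_1^k(1-t_2)x^0$, which does not tend to zero when $x^0\ne0$. □

The next result shows that $\Gamma(\alpha)$ cannot be replaced in Corollary 4.1 by any number below $4\alpha^2/(1+3\alpha)$. The ratio of the two bounds is $2(1+2\alpha)/(1+3\alpha)\le2$.

**Proposition 5.2.** *Let $\alpha\in\,]0,1]$ and $0<c\gamma<4\alpha^2/(1+3\alpha)$. For every $\rho<\rho_*(\alpha)$ close enough to $\rho_*(\alpha)$, there is a quadratic function on $K=[0,1]$, strongly quasiconvex with modulus $\gamma$, such that Algorithm 1 has a nonconvergent periodic run for some $x^{-1},x^0\in\mathbb R$.*

*Proof.* Let $N$ be odd. Set $z^k=1$ if $N$ divides $k$, and $z^k=0$ otherwise. Consider the linear recursion
$$x^{k+1}=\rho z^k-\theta y^k,\qquad y^k=(1+\alpha)x^k-\alpha x^{k-1}.$$
At $\rho=\rho_*(\alpha)$, its characteristic roots are $-1$ and $r:=\alpha/(1+2\alpha)$. Neither is an $N$-th root of unity. So for $\rho$ near $\rho_*(\alpha)$ there is a unique $N$-periodic solution, and it depends continuously on $\rho$.

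Put $b:=2\alpha^2/(1+3\alpha)$. With $M=(1+\alpha)\zeta-\alpha\zeta^2$ and $\zeta$ the backward shift, the transfer function from $z$ to $y$ at $\rho=\rho_*(\alpha)$ is
$$\frac{\rho M}{1+\theta M}=\frac{2(1+b)\zeta}{1+\zeta}-\frac{b(1-r)\zeta}{1-r\zeta}.$$
Hence
$$y^k=(1+b)(-1)^{k-1}-\frac{b(1-r)r^{k-1}}{1-r^N},\qquad1\le k\le N .$$
Since $b>c\gamma/2$, we can fix $N$ so large that $y^N>1+c\gamma/2$. Also, $y^N>y^k$ for $1\le k<N$. These strict inequalities persist for nearby $\rho$.

For such $\rho$, define $h(z):=(y^Nz-z^2/2)/c$ on $[0,1]$. Then $h'\ge\gamma/2$, which implies strong quasiconvexity with modulus $\gamma$ on an interval of length one. Finally,
$$ch(z)+\tfrac12(z-y^k)^2=(y^N-y^k)z+\tfrac12(y^k)^2,$$
so $z^k\in\operatorname{Prox}_{ch}(K,y^k)$ for every $k$. □

We now show that the bound $\rho_1$ in Theorem 4.2 and Corollary 4.2 is exact.

**Proposition 5.3.** *Let $\alpha\in\,]0,1[$, $\rho\in[1,2[$, $\rho>\rho_1(\alpha)$, $c>0$ and $n\ge1$. There is a locally Lipschitz radial function on $\mathbb R^n$, strongly quasiconvex with some modulus $\gamma>0$, whose proximity operator of parameter $c$ is single-valued and for which Algorithm 1 has a nonconstant periodic run with $x^{-1}=x^0$.*

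*Proof.* *Step 1: the cycle.* Take $m\ge3$ and $\tau\in\,]0,\alpha[$ with $\tau+\tau^2>\alpha$. Define
$$p_m:=1,\qquad p_j:=\frac{1+\alpha\tau p_{j+1}}{1+\alpha}\quad(2\le j<m).$$
By backward induction, $\tau<p_j\le1$. With $b:=(1+\tau^2p_2)/2$, put
$$u_j:=b-\tau^j\quad(0\le j\le m),\qquad w_j:=b-\tau^jp_j\quad(2\le j\le m).$$
Then $w_m=u_m$ and $w_2=-u_0$. For $2\le j<m$,
$$u_j\le w_j<u_{j+1},\qquad(1+\alpha)w_j-\alpha w_{j+1}=u_j .$$
Moreover, $u_1+u_2\ge(1-\tau)(1-\tau^2)>0$, so $u_2>|u_1|$.

Consider the periodic sequence obtained by repeating
$$u_1,\dots,u_m,\ w_m,\dots,w_2,\ -u_1,\dots,-u_m,\ -w_m,\dots,-w_2 .$$
Its extrapolated point at $u_j$ is $\hat u_j:=u_j+\alpha(u_j-u_{j-1})$, and its extrapolated point at $w_j$ is $u_j$. Since $\tau<\alpha<\tau+\tau^2$, the extrapolated points $y$ of the first half-period increase strictly in the order shown below. The second row lists the corresponding next iterates $x^+$.

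$$\begin{array}{c|cccccccc}y&u_2&\hat u_1&u_3&\hat u_2&\cdots&u_m&\hat u_{m-1}&\hat u_m\\\hline x^+&-u_1&u_2&w_2&u_3&\cdots&w_{m-1}&u_m&u_m\end{array}$$

The second row is nondecreasing, and $x^+<y$ in every column. Thus $P(y):=(x^++\theta y)/\rho$ is nondecreasing on these nodes, and $P(y)<y$.

Let $m\to\infty$ and then $\tau\uparrow\alpha$. With $\Delta=1+\alpha-\alpha^2$, we get $p_2\to1/\Delta$ and
$$\rho P(u_2)=\theta u_2-u_1\ \longrightarrow\ \frac{1-\alpha}{2\Delta}\Big(\theta(1+2\alpha-2\alpha^3)-(1-2\alpha^2)\Big)>0 .$$
We may therefore fix $\tau$ and $m$ so that $P>0$ at all nodes.

*Step 2: the function.* Extend $P$ to an odd, continuous, nondecreasing function on $\mathbb R$ by affine interpolation, with $P(0)=0$ and with $P(y)/y$ constant beyond the last node. Then $P$ is onto, and there is $q<1$ such that $0<P(y)\le qy$ for all $y>0$.

Let $\Psi(y):=\int_0^yP(t)\,dt$. Its conjugate $\Psi^*$ is finite, even and convex, with $\partial\Psi^*=P^{-1}$. Define
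$$\varphi(t):=\frac{\Psi^*(t)-t^2/2}c,\qquad h(x):=\varphi(\|x\|),\qquad\gamma:=\frac{1/q-1}c .$$
The function $h$ is locally Lipschitz, and $\varphi'(t)\ge\gamma t$ for almost every $t>0$. For $\|x\|\le\|y\|$ and $w=ty+(1-t)x$ with $t\in[0,1]$, it follows that
$$h(y)-h(w)\ge\frac\gamma2\big(\|y\|^2-\|w\|^2\big)\ge t(1-t)\frac\gamma2\|x-y\|^2 .$$
So $h$ is strongly quasiconvex.

For a unit vector $e$, the proximal problem at $te$ amounts to minimizing $\Psi^*(\|z\|)-t\langle e,z\rangle$. Its unique solution is $P(t)e$. Starting from $x^{-1}=x^0=u_me$, the algorithm therefore follows the cycle of Step 1 along the line $\mathbb Re$. □

Finally, the strict inequality (4.1) cannot be relaxed under assumption (A). The example is a roots-of-unity cycle, as in [6]. Its feasible set is star-shaped but not convex.

**Example 5.1.** Let $N\ge6$, $\zeta=e^{2\pi i/N}$ and $K=\bigcup_j\mathbb R_+\zeta^j\subseteq\mathbb C$. The function $h=\frac\gamma4|\cdot|^2$ satisfies (A). Take
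$$\rho=1,\qquad\alpha=\frac1{2\cos(2\pi/N)},\qquad c\gamma=2\alpha-1,$$
so that (4.1) is an equality.

For $x^k=\zeta^k$ we have $y^k=\alpha(x^k+x^{k+1})$. One of the projections of $y^k$ onto $K$ is $(\alpha+\frac12)x^{k+1}$. The proximal points are the projections divided by $1+c\gamma/2=\alpha+\frac12$. Hence $\{\zeta^k\}_k$ is a periodic run of Algorithm 1.

## 6 Conclusions

For constant parameters and $c\gamma\ge\Gamma(\alpha)$, the relaxed-inertial proximal point algorithm converges on all lower semicontinuous strongly quasiconvex functions of modulus $\gamma$ precisely when $\rho<\rho_*(\alpha)$. The convergence is linear, and (1.1) becomes a consequence rather than a hypothesis. In dimension one and for $\rho\ge1$, the threshold that is valid for every modulus is $\rho_1(\alpha)$, which gives the critical inertia $1/\sqrt2$ when $\rho=1$.

We have not determined the exact range for smaller steps in dimensions $n\ge2$, the best constant in place of $\Gamma(\alpha)$, or the behavior on the curve $\rho=\rho_1(\alpha)$. The contraction factors are not explicit, and we make no claim that inertia improves the worst-case rate.
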